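# How Much Context Can a Universal Filter Afford? The Exact Regret Under an Antagonist With Noisy Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—A finite-alphabet sequence is to be estimated causally from the output of a known memoryless channel whose matrix has full row rank. The sequence is chosen by an antagonist who observes the past outputs through a memoryless feedback link. We consider the minimax regret after $n$ symbols, relative to the smallest expected loss of a sliding-window filter of order $k$, when $(\ln n)/k\to R\in(0,\infty)$. We give a single-letter formula for its limit, for every feedback link, every loss function, and every $R$ except one critical value $\Gamma$. The limit is zero for $R>\Gamma$ and, unless the loss is degenerate, positive for $R<\Gamma$. The constant $\Gamma$ ranges from the channel capacity, without feedback, to the maximal output entropy, with perfect feedback. One randomized filter, which does not know the link, attains the limit for all links. It is not computationally efficient. The main tool is a structure theorem: every distribution on $K$-tuples over a fixed finite alphabet is approximately a mixture of distributions with descriptions of length polynomial in $K$, and the information in the mixture exceeds the dual total correlation by at most $\varepsilon K$.**

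***Index Terms*—Common randomness, compound sequential decisions, dual total correlation, noisy feedback, sliding-window filters, universal filtering.**

## I. INTRODUCTION

The compound decision problem of Robbins [13] asks for estimates of a noise-corrupted individual sequence that are as good as those of the best symbol-by-symbol rule. Van Ryzin [15] gave a deterministic sequential solution. Vardeman [16] noticed that it can be defeated by an antagonist who sees the past channel outputs. Weissman [18] proved that the same is true of every deterministic filter. He also proved that the randomized filter of [20] has regret $O(\sqrt{\ln|\mathcal G|/n})$ relative to any finite class $\mathcal G$, with or without feedback, and he proposed noisy feedback as the more realistic model.

Since this bound is the same for all antagonists, it leaves open whether feedback does any harm to a filter that may randomize. The natural test is the standard reference class, the sliding-window filters of order $k$. For an output alphabet $\mathcal Z$, the bound of [18] vanishes when $k\le(1-\varepsilon)\ln n/\ln|\mathcal Z|$. The analysis of universal denoising in [19] has a similar restriction. Lower bounds for denoising at a fixed order appear in [17], and recent filters for stationary sources in [21]. These results do not say how the affordable order, or the regret beyond it, depends on what the antagonist sees.

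We answer both questions for memoryless channels of full row rank and memoryless feedback links.

1. The critical order is $(\ln n)/\Gamma$, where $\Gamma$ is a single-letter function of the channel and the link. Feedback does harm randomized filters. For the binary symmetric channel (BSC) with crossover probability $1/3$ used in [16] and [18], perfect feedback divides the critical order by more than 12.
2. Beyond the critical order, the minimax regret converges to an explicit limit. With noisy feedback, this limit reflects a tradeoff absent from both extreme cases. The antagonist wants its inputs to be predictable by a reference filter, but it needs unpredictable inputs to tell that filter what the feedback showed.
3. A single filter attains the limit for all feedback links.

The constant $\Gamma$ comes from the theory of identification. Ahlswede and Dueck [2] found the maximal output entropy there for perfect feedback. For noisy feedback, Ahlswede and Zhang [3] generated common randomness at rate $\Gamma$ (see also [1]), and our antagonist builds on their idea. Their upper bound, obtained by approximating output statistics as in [11], is $\max I(X,Y;Z)$, where $X$ is the input, $Y$ the feedback and $Z$ the output. That quantity can exceed $\Gamma$ by an arbitrarily large factor, so our filter needs a different method. It rests on Theorem 2, a counterpart of a theorem of Austin [5] for distributions whose dual total correlation is proportional to the dimension.

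Section II describes the problem and states the main result, Theorem 1. Section III constructs the antagonist. Section IV presents the structure theorem and a corollary, from which Section V builds the filter. Section VI concludes. The structure theorem is proved in the Appendix.

## II. FILTERING AGAINST AN ANTAGONIST WITH NOISY FEEDBACK

All alphabets are finite and all logarithms are natural. A kernel $W(y,z|x)$ describes the channel and the feedback link together. For $t=1,\dots,n$:

[Antagonist:] Chooses $X_t$ from $Y^{t-1}$ and private randomness.

[Channel:] Draws $(Y_t,Z_t)$ from $W(\cdot,\cdot|X_t)$.

[Filter:] Chooses $\hat X_t$ from $Z^t$ and a fresh random variable.

Given a loss function $\Lambda$, let $L^n_{\hat{\boldsymbol X}}=\frac1n\sum_t\Lambda(X_t,\hat X_t)$. Let $\mathcal G_k$ be the class of filters $\hat X_t=f(Z_{t-k}^t)$, where outputs before time 1 are fixed arbitrarily. As in [18, (5), (31)], the *regret* of a filter is

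$$\sup_{\text{antagonists}}\Big[EL^n_{\hat{\boldsymbol X}}-\min_{f\in\mathcal G_k}EL^n_f\Big].\tag{1}$$

Let $\rho(n,k)$ be its infimum over all filters.

The bracket in (1) is convex in the antagonist's strategy, so constant $Y$ gives the individual-sequence problem. The choice $Y=Z$ gives the well-informed antagonist of [18]. For expected losses, the other variables seen by that antagonist act as private randomness.

*Assumptions:*

1. The loss $\Lambda$ and the matrix $\Pi(x,z)=\sum_yW(y,z|x)$ are known to the filter.
2. There are at least two inputs, and $\Pi$ has full row rank.

We use the correspondence between filtering and prediction from [20], [18]. A *rule* is a map $d:\mathcal Z\to\hat{\mathcal X}$. By the rank assumption, there is a function $\ell$ such that $\sum_z\Pi(x,z)\ell(z,d)=\sum_z\Pi(x,z)\Lambda(x,d(z))$ for all $x,d$. A filter selects a possibly random rule $d_t$ from $Z^{t-1}$, and under every antagonist

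$$E\Lambda(X_t,d_t(Z_t))=E\ell(Z_t,d_t).\tag{2}$$

Given $M$ such selection schemes, exponential weighting gives a randomized scheme whose mean cumulative $\ell$-loss on every sequence of length $N$ is within $O(\sqrt{N\ln M})$ of the best of them [18, Theorem 2].

For jointly distributed $S$ and $Z$, put

$$\Phi(Z)=\min_dE\ell(Z,d),\qquad \Phi(Z|S)=E\min_dE[\ell(Z,d)|S],\qquad \Delta=\Phi(Z)-\Phi(Z|S).$$

When $S-X-Z$ is a Markov chain, $\Delta$ is the reduction in the Bayes risk of estimating $X$ from $Z$ that comes from also knowing $S$.

Call a law $P(s,x)W(y,z|x)P(u|s,x,y)$ *admissible* if

$$I(U;Y|S,X,Z)\le I(X;Z|S).\tag{3}$$

With maxima taken over admissible laws, define

$$\Gamma=\max I(S,X,U;Z),\qquad r(R)=\max\{\Delta:\ I(S,X,U;Z)\ge R\},\tag{4}$$

and let $r(R)=0$ for $R>\Gamma$. Carathéodory's theorem, applied first to $U$ for each $(s,x)$ and then to $S$, allows $|\mathcal U|\le|\mathcal Y|+2$ and $|\mathcal S|\le|\mathcal X||\mathcal Y|+4$. Hence the maxima are attained.

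***Theorem 1:*** Let $k=k(n)$ satisfy $(\ln n)/k\to R\in(0,\infty)$. Under the assumptions above:

1. There is a sequence of filters, depending on $W$ only through $\Pi$, whose regret is at most $r(R)+o(1)$ for every $W$ with marginal $\Pi$.
2. If $R\ne\Gamma$, then $\displaystyle\lim_{n\to\infty}\rho(n,k)=r(R)$.

*Remarks:*

- Admissible laws can be time-shared by including the time-sharing variable in $S$. This averages both sides of (3), and gives at least the averages of $\Delta$ and of $I(S,X,U;Z)$. Thus $r$ is concave on $[0,\Gamma]$. It is positive on $[0,\Gamma)$ unless the loss is *degenerate*, meaning that $\Phi(Z)=\Phi(Z|X)$ for every input law.

- Without feedback, $\Gamma$ is the capacity $C$ of $\Pi$. With perfect feedback, $\Gamma=\max H(Z)$. In both cases $S=X$, $U=Y$ is optimal, and $r(R)$ is the maximum of $\Phi(Z)-\Phi(Z|X)$ subject to $I(X;Z)\ge R$ or to $H(Z)\ge R$, respectively.

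- Consider a BSC($\delta$), $0<\delta<1/2$, with Hamming loss. Without feedback, $r$ drops from $\delta$ to $0$ at $C$. With perfect feedback it does so at $\ln2$. If the feedback passes through a BSC($\delta'$), $0<\delta'<1/2$, then $C<\Gamma<\ln2$ and there are three phases:
$$r=\delta\ \text{ on }(0,C],\qquad 0<r<\delta\ \text{ on }(C,\Gamma),\qquad r=0\ \text{ on }(\Gamma,\infty).$$
Indeed, $\Gamma\le\max I(X,Y;Z)<\ln 2$, and letting $U$ reveal $Y$ with small probability gives $\Gamma>C$. Further, $\Delta=\delta$ forces $X$ to be a function of $S$. Then (3) and the positivity of $W$ make $U$ independent of $(Y,Z)$ given $(S,X)$, so $I(S,X,U;Z)\le C$.

- In the same example, let $\eta<1$ be the largest, over $x$, of the Dobrushin coefficients of the channels from $Y$ to $Z$ given $X=x$. Then $I(U;Z|S,X)\le\eta I(U;Y|S,X)$, and (3) gives $\Gamma\le C/(1-\eta)$. As $\delta\to1/2$ we have $\eta\to1-2\delta'$, so $\Gamma\to0$, while $\max I(X,Y;Z)$ stays bounded away from zero.

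## III. EVERY FILTER INCURS REGRET $r(R)$ UNDER SOME ANTAGONIST

A constant input sequence shows that $\rho(n,k)\ge0$. The lower bound in Theorem 1 therefore reduces to the following.

***Proposition 1:*** If $R<\Gamma$ and $r(R)>0$, then $\liminf\rho(n,k)\ge r(R)$.

*Proof:* Time-share an optimizer of $r(R)$ with a small weight of a law attaining $\Gamma$, and with a much smaller weight of a law having $S,U$ constant and $I(X;Z)>0$. The resulting law satisfies (3) strictly, has $I(S,X,U;Z)>R$, and has $\Delta>0$ as close to $r(R)$ as desired. Put

$$a_1=I(S;Z),\quad a_2=I(X;Z|S),\quad a_3=I(U;Z|S,X),\quad a_4=I(U;Y|S,X,Z).$$

Then $a_1>0$, $a_4<a_2$, and $I(U;Y|S,X)=a_3+a_4$. Choose an integer $B_0$ and a small $\delta>0$ such that $\delta<a_1$, $3\delta<a_2-a_4$, and

$$\frac{B_0}{B_0+2}(a_1+a_2+a_3-5\delta)>R.\tag{5}$$

Fix $B\gg B_0$. Let $N$ be the largest integer with $(B_0+2)(N+N_0)\le k$, where $N_0=\lceil\sqrt N\rceil$. Typicality is meant as in [9], with tolerances small relative to $\delta$.

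*The antagonist.* Divide time into epochs of $B$ blocks. A block consists of a marker of length $N_0$ followed by $N$ data symbols. For each position $h\le B$ in the epoch, independently draw a marker and a codebook. The same draws serve in all epochs.

The marker is uniform on $\{x_+,x_-\}^{N_0}$, for two fixed distinct inputs $x_\pm$. The codebook has indices $i,w,c,l$ of respective rates

$$a_1-\delta,\qquad a_2-a_4-3\delta,\qquad a_4+2\delta,\qquad (a_3-\delta)_+,$$

where an index of rate $a$ takes $\lceil e^{Na}\rceil$ values. It consists of words $\boldsymbol s(i)$, $\boldsymbol x(i,w,c)$ and $\boldsymbol u(i,w,c,c',l)$, drawn by superposition from $P_S$, $P_{X|S}$ and $P_{U|S,X}$. The index $c'$ has the same range as $c$.

In block $h$, the antagonist sends the marker and ignores its feedback. It then draws $w_h$ uniformly and sends $\boldsymbol x(i_h,w_h,c_{h-1})$, with $c_0=1$. Having seen the feedback $\boldsymbol y$, it chooses $(c_h,l_h)$ so that $(\boldsymbol s,\boldsymbol x,\boldsymbol u,\boldsymbol y)$ is typical, if it can. Call $\lambda_h=(i_h,w_h,c_{h-1},c_h,l_h)$ the *label* of the block. For $h\le B_0+1$, the index $i_h$ is drawn uniformly. For larger $h$,

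$$i_h=\theta(h,\lambda_{h-B_0-1},\dots,\lambda_{h-2}),\tag{6}$$

where $\theta$ is a uniformly random function, drawn once.

*Ideal epochs.* In an *ideal* epoch, every $i_h$ is instead drawn uniformly. Then $(i_h,w_h,c_{h-1})$ is independent of the $h$th codebook. On average over the codebooks, each data position therefore has the law $P_{SXZ}$.

Call an ideal epoch *successful* if, in every block:

- the tuple $(\boldsymbol s,\boldsymbol x,\boldsymbol u,\boldsymbol y,\boldsymbol z)$ is typical;
- typicality decoding recovers $(i_h,w_h,c_{h-1})$ from $\boldsymbol z$, and then $l_h$ from $\boldsymbol z$ and $c_h$.

The rate of $(w,c)$ is below $I(X;Z|S)$, and that of $(i,w,c)$ is below $I(X;Z)$. The rate of $(c',l)$ exceeds $I(U;Y|S,X)$, and $l$ is either constant or of rate below $I(U;Z|S,X)$. These are the conditions for superposition decoding and Wyner–Ziv coding [9, Secs. 5.3, 11.3]. Success thus has probability $1-o(1)$.

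Fix $\boldsymbol s,\boldsymbol x,\boldsymbol u$, and let $\boldsymbol x$ be sent. The feedback is typical with these words with probability at most $e^{-N(a_3+a_4-\delta)}$. The output equals a given $\boldsymbol z$ and all five words are typical with probability at most $e^{-N(H(Z|X)+a_4-\delta)}$. Multiply these bounds by the probability of a given $(i_h,w_h)$. Conditionally on the codebooks and the earlier blocks, we obtain

$$\Pr\{\text{block typical, with a given label}\}\le e^{-N(a_1+a_2+a_3-5\delta)},\tag{7}$$

$$\Pr\{\text{block typical, with a given label and output}\}\le e^{-N(H(Z)-5\delta)}.\tag{8}$$

*Real epochs are nearly ideal.* Reveal the values of $\theta$ only when they are needed. For each epoch, generate an ideal epoch that is independent of the past given the codebooks and markers. The real epoch can copy it until (6) asks for a value of $\theta$ revealed in an earlier epoch. At most $n$ values have been revealed. By (7) and (5), the two epochs differ with probability at most

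$$o(1)+Bn\,e^{-B_0N(a_1+a_2+a_3-5\delta)}=o(1).$$

*Loss of an arbitrary filter.* In a successful ideal epoch, the outputs determine all labels except for $(c_B,l_B)$, which takes $e^{O(N)}$ values. By (8), the entropy of the $BN$ data outputs given the codebooks is at least

$$BN\big(H(Z)-5\delta-O(1/B)-o(1)\big).$$

Each of these outputs has marginal $P_Z$. Its mutual information with the earlier outputs and the codebooks is therefore at most $5\delta+O(1/B)+o(1)$ on average. Marker outputs and earlier epochs add no information. By (2) and Pinsker's inequality, every filter has expected per-symbol loss at least

$$\Phi(Z)-O\big(\sqrt{\delta+1/B}\big)-o(1).\tag{9}$$

*A good reference filter.* A member of $\mathcal G_k$ may depend on the markers, the codebooks and $\theta$, but it must locate the blocks from its window. Choose $\chi:\mathcal Z\to\mathbb R$ whose mean is $\pm1$ under input $x_\pm$ and $0$ under all other inputs. Correlate each marker, read as a sign sequence, with the values $\chi(Z_t)$ on each stretch of length $N_0$.

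By Azuma's inequality, the result is within $N_0/8$ of the noiseless correlation. The latter equals $N_0$ where that marker was sent. Elsewhere it is a sum of bounded martingale differences in the marker's signs. To see this, note that the data inputs are independent of the markers. If the stretch overlaps a shifted copy of the same marker, read the sum in the direction in which each term brings a new sign. The noiseless correlation is thus below $N_0/2$. Each of these estimates fails with probability $e^{-\Omega(\sqrt N)}$, so the threshold $3N_0/4$ identifies all markers in the window with probability $1-o(1)$.

During the data part of a block $h\ge B_0+2$, the window contains blocks $h-B_0-1,\dots,h-1$. The reference filter decodes the labels in (6), computes $i_h$, and applies the Bayes rule for the current symbol of $\boldsymbol s(i_h)$. Its expected per-symbol loss is at most

$$\Phi(Z|S)+O(B_0/B)+o(1).\tag{10}$$

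Bounds (9) and (10) hold on average over the markers, codebooks and $\theta$. For each filter, some realization of these forces regret at least the difference of the two bounds. Now let $n\to\infty$, then $B\to\infty$, and then $\delta\to0$. □

## IV. MIXTURES OF DISTRIBUTIONS WITH SHORT DESCRIPTIONS

This section does not involve filtering. Let $\boldsymbol Z=(Z_1,\dots,Z_K)$ take values in $\mathcal Z^K$, let $q=|\mathcal Z|\ge2$, and let $Z_{\setminus i}$ denote all coordinates except the $i$th. The dual total correlation [10] is

$$\operatorname{DTC}(\boldsymbol Z)=H(\boldsymbol Z)-\sum_iH(Z_i|Z_{\setminus i})=\sum_iI(Z_i;Z_{i+1}^K|Z^{i-1}).$$

The second form shows that it cannot increase when $Z_K$ is passed through a channel. By symmetry, the same holds for every coordinate.

***Theorem 2:*** For every $\varepsilon>0$ there is $c=c(\varepsilon,q)$ with the following property. For each $K\ge2$ there is a family $\mathcal M$ of at most $\exp(K^c)$ distributions on $\mathcal Z^K$ such that every $\boldsymbol Z$ can be coupled with a random element $M$ of $\mathcal M$ satisfying

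$$I(M;\boldsymbol Z)\le\operatorname{DTC}(\boldsymbol Z)+\varepsilon K,\qquad E\,D(P_{\boldsymbol Z|M}\,\|\,M)\le\varepsilon K.\tag{11}$$

Austin [5] obtains a mixture of near-product distributions with information at most $\operatorname{DTC}$. His error per coordinate is of order $(\operatorname{DTC}/K)^{1/3}$, which is not small in our setting. The decomposition in [4] applies at every value of $\operatorname{DTC}$, but it has $e^{O(\operatorname{DTC})}$ components and gives no bound on their description length. We need both short descriptions and the coefficient 1 in (11). Our components are rounded polynomial images of Gaussian vectors, with a little noise added.

Let $N_\eta$ be the channel that independently replaces each symbol, with probability $\eta$, by a uniform one. We write $\mu T$ for the output law of a memoryless channel $T$ with input law $\mu$.

***Corollary 1:*** Let $R'>0$ and $0<\varepsilon<1$. For $K\ge K_0(R',\varepsilon,q)$ there is a family $\mathcal Q$ of positive distributions on $\mathcal Z^K$, with $\ln|\mathcal Q|\le e^{K(R'+\varepsilon)}$, for which the following holds. Let $T$ be a memoryless channel from any finite alphabet $\mathcal A$ to $\mathcal Z$, with input $\boldsymbol A\sim\mu$ and output $\boldsymbol Z\sim P=\mu T$. Then there are $Q\in\mathcal Q$ and $\mathcal B\subseteq\mathcal A^K$ such that:

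1. $\Pr\{\boldsymbol A\notin\mathcal B,\ \ln(P(\boldsymbol Z)/Q(\boldsymbol Z))>\varepsilon K\}\le\varepsilon$.
2. $\operatorname{DTC}(\mu'T)>KR'$ for every distribution $\mu'\le\mu/\varepsilon$ supported on $\mathcal B$.

*Proof:* Define $\eta$ by $\ln\frac1{1-\eta}=\varepsilon/8$. For any distribution $Q$, write $\tilde Q=QN_\eta$. Then $\tilde Q\ge e^{-\varepsilon K/8}Q$, and changing one symbol changes $\ln\tilde Q$ by at most $\ln(q/\eta)$. By McDiarmid's inequality, $\ln(\tilde P/\tilde Q)(\boldsymbol Z)$ is within $\varepsilon K/8$ of its conditional mean given $\boldsymbol A=\boldsymbol a$ with probability $1-o(1)$, uniformly in $\boldsymbol a,T,P,Q$. Say that $Q$ *covers* $\boldsymbol a$ if this conditional mean is at most $5\varepsilon K/8$.

Let $N=\lceil Ke^{K(R'+\varepsilon/2)}\rceil$ and $\gamma=\varepsilon/(16R'+8\varepsilon)$. Take $\mathcal M$ from Theorem 2 with a sufficiently small accuracy $\varepsilon_1=\varepsilon_1(R',\varepsilon)$. We claim that whenever $P'=\mu'T$ has $\operatorname{DTC}(P')\le KR'$, some average of $N$ members of $\mathcal M$ covers a set of $\mu'$-probability at least $\gamma$.

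Couple $\boldsymbol Z\sim P'$ with $M$ as in Theorem 2, and consider the event

$$\mathcal E=\Big\{\ln\frac{P'(\boldsymbol Z|M)}{P'(\boldsymbol Z)}\le K\Big(R'+\frac\varepsilon2\Big),\quad \ln\frac{P'(\boldsymbol Z|M)}{M(\boldsymbol Z)}\le\frac{\varepsilon K}8\Big\}.$$

The negative part of a log-likelihood ratio has mean at most 1. Markov's inequality therefore gives, for large $K$,

$$\Pr(\mathcal E)\ge1-\frac{R'+\varepsilon_1+1/K}{R'+\varepsilon/2}-\frac{8(\varepsilon_1+1/K)}{\varepsilon}\ge4\gamma .$$

As in [11], draw independent copies $M_1,\dots,M_N$ of $M$, and let $Q$ be their average. On the support of $P'$,

$$Q(\boldsymbol z)\ge e^{-\varepsilon K/8}P'(\boldsymbol z)w(\boldsymbol z),\qquad w(\boldsymbol z)=\frac1N\sum_j1_{\mathcal E}(M_j,\boldsymbol z)\frac{P'(\boldsymbol z|M_j)}{P'(\boldsymbol z)}.$$

The variable $w(\boldsymbol z)$ has mean $\Pr(\mathcal E|\boldsymbol z)$ and variance at most $1/K$. That mean is at least $\gamma$ on a set of $P'$-probability at least $3\gamma$. By Chebyshev's inequality, some realization of the $M_j$ has $P'\{w\ge\gamma/2\}\ge2\gamma$.

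Also, $\ln(\tilde P/P')\le\varepsilon K/8$ with $P'$-probability $1-o(1)$. So, with $P'$-probability at least $2\gamma-o(1)$,

$$\ln\frac{\tilde P}{\tilde Q}=\ln\frac{\tilde P}{P'}+\ln\frac{P'}{Q}+\ln\frac{Q}{\tilde Q}\le\frac{3\varepsilon K}8+\ln\frac2\gamma\le\frac{\varepsilon K}2 .$$

Concentration given $\boldsymbol A$ now proves the claim.

Start with $\mathcal B=\mathcal A^K$. While some $\mu'$ violates item 2, apply the claim and remove the covered points from $\mathcal B$. Each step removes $\mu$-probability at least $\gamma\varepsilon$, so there are at most $1/(\gamma\varepsilon)$ steps. Let $Q^*$ be the average of the distributions $\tilde Q$ used. If there were no steps, item 1 is vacuous. Otherwise, given any $\boldsymbol A\notin\mathcal B$, with probability $1-o(1)$,

$$\ln(P/Q^*)(\boldsymbol Z)\le\tfrac78\varepsilon K+\ln\tfrac1{\gamma\varepsilon}\le\varepsilon K.$$

The family $\mathcal Q$ of all averages of this form has $\ln|\mathcal Q|=O(NK^c)\le e^{K(R'+\varepsilon)}$. □

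## V. THE COMPETING FILTER

We now prove item 1 of Theorem 1. Together with Proposition 1, it implies item 2.

Factor $W(y,z|x)=W(y|x)T(z|x,y)$, and write $A_t=(X_t,Y_t)$. Its alphabet is the set of pairs with $W(y|x)>0$. The antagonist sees only the feedback. Consequently, *given $A^n$, the outputs are independent, with $Z_t\sim T(\cdot|A_t)$.*

We need a relaxed form of (4). Let $r_\varepsilon(R)$ be the maximum of $\Delta$ over laws $P(s,x,y,u)T(z|x,y)$ satisfying

$$E\,D\big(P_{Y|S,X}\|W(\cdot|X)\big)\le\varepsilon,\quad I(U;Y|S,X,Z)\le I(X;Z|S)+\varepsilon,\quad I(S,X,U;Z)\ge R-\varepsilon.\tag{12}$$

Set $r_\varepsilon(R)=0$ if there is no such law. The cardinality bounds of Section II still apply, so compactness gives $r_\varepsilon(R)\to r(R)$ as $\varepsilon\to0$.

Fix $0<\varepsilon<\min(1,R)$ and an integer $B>2R/\varepsilon$. Put

$$b=\lceil k/(B-1)\rceil,\qquad K=Bb,\qquad\varepsilon_0=\varepsilon^2/B.$$

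Take $\mathcal Q$ from Corollary 1 with parameters $R'=R-\varepsilon$ and $\varepsilon_0$. Since $(R-\varepsilon+\varepsilon_0)B/(B-1)<R$, we have $\ln|\mathcal Q|=o(n)$.

Cut time into *segments* of length $b$. For $j\ge B$, *window* $j$ consists of segments $j-B+1,\dots,j$. The initial segments and the final incomplete one affect the cumulative loss by $O(K)=o(n)$. The filter is built in three steps.

- For each $Q\in\mathcal Q$, define a scheme $d^Q$. At a time in segment $j$, it uses the rule of least mean $\ell$-loss under the conditional law that $Q$ assigns to the next output, given the earlier outputs of window $j$.
- Define an expert for $Q$, which restarts exponential weighting in each segment, over $d^Q$ and the constant rules.
- Combine these $|\mathcal Q|$ experts by exponential weighting over all $n$ times.

For every $Q$ and every output sequence, the filter's mean cumulative $\ell$-loss is at most

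$$\sum_{\text{segments}}\min\{\text{loss of }d^Q,\ \text{loss of the best constant rule}\}+o(n).\tag{13}$$

Fix an antagonist and $f\in\mathcal G_k$. Let $J$ be an independent, uniformly chosen window, and let $\mu$ be the law of the $K$ pairs $A_t$ in it. Corollary 1 supplies $Q$ and $\mathcal B$. Call a window *bad* if its sequence of pairs lies in $\mathcal B$.

*Select* the last bad window, then the last bad window ending before that one begins, and so on. The selected windows are disjoint. Every segment $j\ge B$ outside them ends a window that is not bad. In (13) we use $d^Q$ on those segments and a constant rule on the selected windows. Below, times are numbered $1,\dots,K$ within window $J$.

### A. Segments Outside the Selected Windows

The outputs of window $J$ have law $P=\mu T$. Let $P_t$ and $Q_t$ be the conditional laws of $Z_t$ given the earlier outputs of the window, under $P$ and $Q$. Put $\alpha_t=\sum_z\sqrt{P_t(z)Q_t(z)}$. The product $\prod_t\alpha_t^{-1}\sqrt{Q_t(Z_t)/P_t(Z_t)}$ has mean 1. Hence, with probability $1-o(1)$,

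$$\sum_t\|P_t-Q_t\|_1^2\le8\sum_t\ln\frac1{\alpha_t}\le4\ln\frac{P(Z^K)}{Q(Z^K)}+4\varepsilon_0K.$$

Apply item 1 of Corollary 1 and the Cauchy–Schwarz inequality. Except on an event of probability $\varepsilon_0+o(1)$, either the window is bad or

$$\sum_{t>K-b}\|P_t-Q_t\|_1\le\sqrt{8\varepsilon_0Kb}=\sqrt8\,\varepsilon b.$$

Since $K-b\ge k$, the rule used by $f$ at a time $t>K-b$ is a function of the earlier outputs of the window. Given those outputs, the mean excess loss of $d^Q$ over $f$ is at most a constant times $\|P_t-Q_t\|_1$. The deviations from these conditional means are bounded martingale differences, so their sum has mean absolute value $O(\sqrt b)$.

Thus the positive part of the excess on the last segment, restricted to windows that are not bad, has mean at most $(O(\varepsilon)+o(1))b$. Summing over the windows, the segments outside the selected windows contribute at most $(O(\varepsilon)+o(1))n$.

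### B. The Selected Windows

Let $F$ be the event that window $J$ is selected. If $\Pr(F)<\varepsilon_0$, the selected windows have expected total length at most $B\varepsilon_0n$, and they contribute $O(\varepsilon)n$.

Suppose that $\Pr(F)\ge\varepsilon_0$, and take all laws in this subsection conditionally on $F$. Let $S_0$ consist of $J$ and all outputs preceding window $J$. Put

$$S_t=(S_0,Z^{t-1}),\qquad U_t=(A^{t-1},Z_{t+1}^K).$$

For $\tau$ independent and uniform on $\{1,\dots,K\}$, let $S=(\tau,S_\tau)$ and $(X,Y,Z,U)=(X_\tau,Y_\tau,Z_\tau,U_\tau)$. The event $F$ depends only on $J$ and the full sequence of pairs. So, given $(S_0,A^K)$, the outputs are still independent with laws $T(\cdot|A_t)$. In particular, the law of $(S,X,Y,U,Z)$ has the form required in (12). We check the three inequalities there.

*First inequality.* Let

$$e_t=E\ln\frac1{W(Y_t|X_t)}-H(Y_t|S_0,A^{t-1},X_t).$$

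Before conditioning on $F$, the law of $Y_t$ given $(S_0,A^{t-1},X_t)$ was $W(\cdot|X_t)$. The chain rule for divergence therefore gives $\sum_te_t\le\ln(1/\varepsilon_0)\le\varepsilon K$ for large $n$. Since $Z^{t-1}$ is independent of $Y_t$ given $(S_0,A^{t-1},X_t)$,

$$H(Y_t|S_0,A^{t-1},X_t)\le H(Y_t|S_t,X_t)\le E\ln\frac1{W(Y_t|X_t)}.\tag{14}$$

The outer terms differ by $e_t$, and the first inequality follows.

*Second inequality.* Expanding along the outputs gives

$$I(A^K;Z^K|S_0)=\sum_t\big[I(X_t;Z_t|S_t)+I(Y_t;Z_t|S_t,X_t)\big].$$

Expanding along the pairs and using (14) gives

$$I(A^K;Z^K|S_0)\ge\sum_tI(Y_t;Z^K|S_0,A^{t-1},X_t)\ge\sum_t\big[I(Y_t;U_t,Z_t|S_t,X_t)-e_t\big].$$

Comparing the two, $\sum_tI(U_t;Y_t|S_t,X_t,Z_t)\le\sum_tI(X_t;Z_t|S_t)+\varepsilon K$.

*Third inequality.* The law $\mu'$ of $A^K$ is supported on $\mathcal B$ and satisfies $\mu'\le\mu/\varepsilon_0$. Moreover, $(S_t,U_t)$ determines $Z_{\setminus t}$. Item 2 of Corollary 1 gives

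$$K(R-\varepsilon)<\operatorname{DTC}(Z^K)\le\sum_t\big[H(Z_t)-H(Z_t|S_t,X_t,U_t)\big]\le K\,I(S,X,U;Z).$$

Thus (12) holds. The rule used by $f$ at time $\tau$ is a function of $S$, so its mean loss is at least $\Phi(Z|S)$. A suitable constant rule has mean loss $\Phi(Z)$. The selected windows have total length at most $n$, so they contribute at most $n\Delta\le nr_\varepsilon(R)$.

Adding the two contributions and using (2), the regret is at most $r_\varepsilon(R)+O(\varepsilon)+o(1)$. Neither the filter nor the error terms depend on the feedback link or on the antagonist. Letting $\varepsilon$ decrease to zero sufficiently slowly with $n$ completes the proof of Theorem 1. □

## VI. CONCLUSION

Randomization protects a filter from feedback when the reference class is fixed and finite. When the context length grows like $\ln n$, feedback has a cost, and (4) gives that cost for every memoryless channel of full row rank and every memoryless link.

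Several questions remain. At $R=\Gamma$ we have only the upper bound $r(\Gamma)$. Our benchmark is the least expected loss in the class, and Theorem 1 makes no claim about the best filter chosen after the noise is realized. The filter enumerates a very large set of experts, and we do not know which orders an efficient filter can afford. Finally, we have not treated the channels with output memory allowed in [18].

## APPENDIX

### A. Three Lemmas

Here $h$ denotes differential entropy, and $J(\Psi)=E|\nabla\ln p(\Psi)|^2$ is the Fisher information of a vector $\Psi\in\mathbb R^m$ with density $p$. The letters $G,G'$ denote standard Gaussian vectors. We use the following standard facts.

- If $G$ is independent of $A$, then $J(A+\sqrt tG)$ is nonincreasing in $t$, is at most $\min(m/t,J(A))$, and equals $2\frac d{dt}h(A+\sqrt tG)$.
- For any variable $V$ with $J(\Psi|V)<\infty$,
$$J(\Psi|V)-J(\Psi)=E|\nabla\ln p(\Psi|V)-\nabla\ln p(\Psi)|^2.\tag{15}$$
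- A law $\nu$ can be coupled with a unit-covariance Gaussian law $\varphi$ at mean squared distance at most $2D(\nu\|\varphi)$ [14].
- If $p$ is a law on the unit ball convolved with $\mathcal N(0,sI)$, then every density $\nu$ satisfies [8, Corollary 1]
$$D(\nu\|p)\le3(4+s)e^{4/s}\,E_\nu|\nabla\ln(\nu/p)|^2.\tag{16}$$

***Lemma 1:*** Let $A,A'$ have finite second moments, with $E|A-A'|^2\le w^2$, and let $G$ be independent of them. Then

$$J(A+\sqrt{2t}G)\le J(A')+\frac{4e}t,\qquad\text{where } e=w\sqrt{\frac mt}+\frac{w^2}{2t}.$$

*Proof:* If $p$ is the density of $A+\sqrt tG$, then $\ln p(x)+|x|^2/(2t)$ is convex. Its tangent inequality and the Cauchy–Schwarz inequality give

$$h(A'+\sqrt tG)\le-E\ln p(A'+\sqrt tG)\le h(A+\sqrt tG)+e.$$

The same bound holds with $A,A'$ exchanged, and with noise variance $2t$. Hence

$$\tfrac t2J(A+\sqrt{2t}G)\le h(A+\sqrt{2t}G)-h(A+\sqrt tG)\le\tfrac t2J(A')+2e.\qquad\square$$

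The next lemma makes the score of a Gaussian mixture Lipschitz, with a constant free of the dimension, at almost no cost in Fisher information. Its potential is a form of the Moreau envelope.

***Lemma 2:*** Let $\xi$ take finitely many values in $\mathbb R^m$, let $\Xi=\xi+\sqrt sG$ with $G$ independent of $\xi$, and let $0<\beta\le1$. There is a vector $\Psi$, coupled with $(\xi,\Xi)$ and having a smooth density $e^\psi$, such that

$$E|\Psi-\Xi|^2\le\beta sm,\qquad J(\Psi)\le(1+\beta)^2J(\Xi),\qquad\|\nabla^2\psi\|_{\rm op}\le\frac2{\beta s}.$$

*Proof:* By scaling, take $s=1$. Let $P$ be the law of $\xi$, and let $v$ range over its support. Let $\nu_0(v,x)=P(v)\varphi(x-v)$ be the joint density of $(\xi,\Xi)$. For real weights $a=(a_v)$, define

$$\psi_a(x)=\max_\pi\Big\{\sum_v\pi(v)\Big[a_v+\ln\frac{\nu_0(v,x)}{\pi(v)}\Big]-\frac\beta2\Big|\sum_v\pi(v)v-x\Big|^2\Big\},\tag{17}$$

where $\pi$ ranges over probability vectors. The maximizer $\pi_x$ is unique and positive, and it is smooth in $(a,x)$ by the implicit function theorem. With $b(x)=\sum_v\pi_x(v)v-x$, we have

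$$\pi_x(v)\propto P(v)e^{a_v-|v|^2/2+\langle x-\beta b(x),v\rangle},\qquad\frac{\partial\psi_a}{\partial a_v}=\pi_x(v),\qquad\nabla\psi_a=(1+\beta)b.$$

Let $\Sigma$ be the covariance of $\pi_x$. Differentiating the mean of $\pi_x$ gives $\nabla b+I=\Sigma(I-\beta\nabla b)$. Therefore $\nabla b=(I+\beta\Sigma)^{-1}(\Sigma-I)$, whose eigenvalues lie in $[-1,1/\beta]$. This proves the Hessian bound for every $a$.

Since $e^{\psi_a}\le\sum_ve^{a_v}\nu_0(v,\cdot)$, the function

$$a\mapsto\ln\int e^{\psi_a}-\sum_vP(v)a_v$$

is finite and differentiable. It is unchanged when a constant is added to $a$. Point masses in (17) show that it is at least $\max_va_v-\sum_vP(v)a_v$ minus a constant. It therefore has a minimizer, which we normalize so that $\psi=\psi_a$ satisfies $\int e^\psi=1$.

Stationarity says that $\nu(v,x)=e^{\psi(x)}\pi_x(v)$ has first marginal $P$. Let $(\xi,\Psi)\sim\nu$. Averaging (17) under $e^\psi$ gives

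$$D(\nu\|\nu_0)+\tfrac\beta2E|b(\Psi)|^2=Ea_\xi .$$

Now let $p_0$ be the density of $\Xi$, and insert $\pi=\nu_0(\cdot|x)$ in (17). The mean of this $\pi$ is $x+\nabla\ln p_0(x)$. Averaging under $p_0$ gives

$$0\ge E[\psi(\Xi)-\ln p_0(\Xi)]\ge Ea_\xi-\tfrac\beta2J(\Xi).$$

Together, the last two displays show that $E|b(\Psi)|^2\le J(\Xi)$ and $D(\nu\|\nu_0)\le\beta m/2$. The first is the Fisher information bound. The second gives the coupling, by [14] applied for each value of $\xi$. □

The last lemma runs a Langevin diffusion for a bounded time. That this produces small relative Fisher information even without mixing is an idea used in [7] and [12].

***Lemma 3:*** Given $L\ge1$ and $\delta>0$, there are $N$ and $\lambda$, independent of $m$, with the following property. Let $\Psi$ have a smooth density $e^\psi$, with $\|\nabla^2\psi\|_{\rm op}\le L$, $J(\Psi)\le Lm$ and $E|\Psi|^2\le Lm$. Then $\Psi$ can be coupled with a variable $V$ and a standard Gaussian $\boldsymbol G\in\mathbb R^{Nm}$ independent of $V$ so that, for some $\lambda$-Lipschitz maps $F_v$,

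$$J(\Psi|V)\le J(\Psi)+\delta m,\qquad E|\Psi-F_V(\boldsymbol G)|^2\le\delta m.$$

*Proof:* Run the stationary diffusion $d\Psi_t=\nabla\psi(\Psi_t)dt+\sqrt2\,dB_t$, and put $V=\Psi_0$. By Girsanov's theorem, the mean divergence of the law of $\Psi_1$ given $V$ from $\mathcal N(V,2I)$ is at most $J(\Psi)/4$. That Gaussian density is at most 1, so $h(\Psi_1|V)\ge-Lm/4$. Hence

$$I(V;\Psi_1)\le c_Lm,\qquad c_L=\tfrac12\ln(2\pi eL)+\tfrac L4.$$

Along the diffusion, the divergence from the stationary law decreases at a rate equal to the relative Fisher information [6, Sec. 5.2]. With (15), this gives

$$\int_1^\infty[J(\Psi_t|V)-J(\Psi)]\,dt\le c_Lm.$$

So the integrand is at most $\delta m$ at some $T\in[1,1+c_L/\delta]$. Identify $\Psi$ with $\Psi_T$.

Let $F_v$ be the Euler scheme started at $v$, with $N$ steps of size $\tau=T/N$, viewed as a function of the normalized Brownian increments $\boldsymbol G$. It is $\sqrt{2T}e^{LT}$-Lipschitz. Within one step, the diffusion moves by at most $u=\sqrt{(2L\tau^2+4\tau)m}$ in $L^2$. The $L^2$ errors of the scheme therefore satisfy $e_{i+1}\le(1+L\tau)e_i+L\tau u$, and so $e_N\le e^{LT}u$. A large $N$, depending only on $L$ and $\delta$, makes $e_N^2\le\delta m$. □

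### B. Proof of Theorem 2

Put $g(\eta)=\eta\ln(q/\eta)+\ln\frac1{1-\eta}$, and fix $\eta\in(0,1/2)$ with $2g(\eta)\le\varepsilon$. If $\boldsymbol Z$ and $\boldsymbol Z'$ differ in at most $\eta K$ places on average, then

$$H(\boldsymbol Z|\boldsymbol Z')\le E\ln\frac1{N_\eta(\boldsymbol Z|\boldsymbol Z')}\le Kg(\eta).\tag{18}$$

Let $m=qK$, and form $\xi\in\mathbb R^m$ by replacing each $Z_i$ with the corresponding unit vector of $\mathbb R^q$. *Round* a point $x\in\mathbb R^m$ to $\mathcal Z^K$ by taking the largest coordinate in each group of $q$. The result differs from $\boldsymbol Z$ in at most $2|x-\xi|^2$ places.

Set

$$s_0=\frac\eta{72q},\qquad\kappa=3(4+2s_0)e^{4/s_0},\qquad\delta=\min\Big(s_0,\frac\varepsilon{8\kappa q}\Big).$$

These and all constants below depend only on $\varepsilon$ and $q$.

*The mixture.* Let $\Xi_s=\xi+\sqrt sG$. Divide $[s_0,2s_0]$ into $\lceil1/(\delta s_0)\rceil$ intervals of equal length $2t$. Since $J(\Xi_{s_0})\le m/s_0$, one of these intervals, $[s,s+2t]$, has

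$$J(\Xi_s)-J(\Xi_{s+2t})\le\delta m.$$

Choose $\beta\le\delta s_0/3$ so small that the error term $4e/t$ of Lemma 1, with $w^2=2\beta s_0m$, is at most $\delta m$. Apply Lemma 2 to $\Xi_s$. The resulting $\Psi$ has $J(\Psi)\le J(\Xi_s)+\delta m$, and it meets the hypotheses of Lemma 3 with a constant $L$. Take $(V,\boldsymbol G)$ from that lemma, conditionally independent of $(\xi,\Xi_s)$ given $\Psi$.

Let $\Theta=\Xi_s+\sqrt{2t}G'$, with $G'$ independent of everything else. Then $(\xi,\Theta)$ has the law of $(\xi,\Xi_{s+2t})$. Apply Lemma 1 conditionally on $V$, and average using the concavity of its error term in $w^2$. This gives

$$J(\Theta|V)\le J(\Psi|V)+\delta m\le J(\Xi_s)+3\delta m\le J(\Theta)+4\delta m.\tag{19}$$

*The information in the mixture.* Write $\Theta=(\Theta_1,\dots,\Theta_K)$ with $\Theta_i\in\mathbb R^q$. Given $\Theta_{\setminus i}$, the law of $\Theta_i$ is a mixture of Gaussians of variance $s+2t$ centered at unit vectors. By (16), (15) and (19),

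$$\sum_iI(V;\Theta_i|\Theta_{\setminus i})\le\kappa\,[J(\Theta|V)-J(\Theta)]\le4\kappa\delta m\le\frac{\varepsilon K}2 .$$

Since $h(\Theta|V)\ge\sum_ih(\Theta_i|\Theta_{\setminus i},V)$, it follows that

$$I(V;\Theta)\le\operatorname{DTC}(\Theta)+\frac{\varepsilon K}2\le\operatorname{DTC}(\boldsymbol Z)+\frac{\varepsilon K}2 .$$

Rounding $\Theta$ makes at most $4s_0m\le\eta K$ errors on average. So (18) yields

$$I(V;\boldsymbol Z)\le I(V;\Theta)+H(\boldsymbol Z|\Theta)\le\operatorname{DTC}(\boldsymbol Z)+\varepsilon K.\tag{20}$$

*Short descriptions.* The triangle inequality along $\xi,\Xi_s,\Psi,F_V(\boldsymbol G)$ shows that $F_V(\boldsymbol G)$ is within $4\sqrt{s_0m}$ of $\xi$ in $L^2$. Project the values of $F_v$ onto $[0,1]^m$. This increases neither that distance nor the Lipschitz constant.

The Jacobian of $F_v$ has squared Frobenius norm at most $\lambda^2m$. The part of its Hermite expansion above degree $d$ therefore has squared norm at most $\lambda^2m/d$. Take $d=\lceil\lambda^2/s_0\rceil$. The truncated expansion lies in the ball of radius $\sqrt m$ in the space of polynomial maps of degree at most $d$, with the Gaussian $L^2$ norm. This space has dimension at most $m(Nm+1)^d$. The ball thus has a $\sqrt{s_0m}$-net of size at most

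$$(3/\sqrt{s_0})^{m(Nm+1)^d}\le\exp(K^c),$$

and the net does not depend on the law of $\boldsymbol Z$.

Let $\phi_v$ be the net point nearest to $F_v$, and let $\boldsymbol Z^*$ be the rounding of $\phi_V(\boldsymbol G)$. Then $E|\xi-\phi_V(\boldsymbol G)|^2\le36s_0m$. So $\boldsymbol Z^*$ and $\boldsymbol Z$ differ in at most $72s_0m=\eta K$ places on average.

For each net point $\phi$, round $\phi(\boldsymbol G)$ and pass the result through $N_\eta$. Let $\mathcal M$ be the family of laws so obtained, and let $M$ be the one belonging to $\phi_V$. Since $M$ is a function of $V$, (20) gives the first bound in (11).

Since $\boldsymbol G$ is independent of $V$, we have $M(\boldsymbol Z)\ge P(\boldsymbol Z^*|V)N_\eta(\boldsymbol Z|\boldsymbol Z^*)$. Two applications of (18) give

$$E\ln\frac1{M(\boldsymbol Z)}\le H(\boldsymbol Z^*|V)+Kg(\eta)\le H(\boldsymbol Z|V)+2Kg(\eta)\le H(\boldsymbol Z|M)+\varepsilon K,$$

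which is the second bound in (11). □

## REFERENCES

[1] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography—Part II: CR capacity," *IEEE Trans. Inf. Theory*, vol. 44, no. 1, 1998.

[2] R. Ahlswede and G. Dueck, "Identification in the presence of feedback—A discovery of new capacity formulas," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[3] R. Ahlswede and Z. Zhang, "New directions in the theory of identification via channels," *IEEE Trans. Inf. Theory*, vol. 41, no. 4, 1995.

[4] T. Austin, "Measure concentration and the weak Pinsker property," *Publ. Math. IHÉS*, vol. 128, 2018.

[5] T. Austin, "Multi-variate correlation and mixtures of product measures," arXiv:1809.10272.

[6] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[7] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and S. Zhang, "Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo," in *Proc. COLT*, 2022.

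[8] H.-B. Chen, S. Chewi, and J. Niles-Weed, "Dimension-free log-Sobolev inequalities for mixture distributions," arXiv:2102.11476.

[9] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[10] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, vol. 36, 1978.

[11] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[12] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, "Locally stationary distributions: A framework for analyzing slow-mixing Markov chains," in *Proc. FOCS*, 2024.

[13] H. Robbins, "Asymptotically subminimax solutions of compound statistical decision problems," in *Proc. 2nd Berkeley Symp. Math. Statist. Probab.*, 1951.

[14] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

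[15] J. Van Ryzin, "The sequential compound decision problem with $m\times n$ finite loss matrix," *Ann. Math. Statist.*, vol. 37, 1966.

[16] S. B. Vardeman, "A note on the applicability of sequence compound decision schemes," *Scand. J. Statist.*, vol. 6, 1979.

[17] K. Viswanathan and E. Ordentlich, "Lower limits of discrete universal denoising," *IEEE Trans. Inf. Theory*, vol. 55, no. 3, 2009.

[18] T. Weissman, "How to filter an 'individual sequence with feedback'," *IEEE Trans. Inf. Theory*, vol. 54, 2008, doi:10.1109/TIT.2008.926457.

[19] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inf. Theory*, vol. 51, no. 1, 2005.

[20] T. Weissman, E. Ordentlich, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav, "Universal filtering via prediction," *IEEE Trans. Inf. Theory*, vol. 53, no. 4, 2007.

[21] P. Yan, J. Jeong, N. Sagan, and T. Weissman, "Universal discrete filtering with lookahead or delay," arXiv:2501.10609.
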